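\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{;}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{Sharp Migration Thresholds for the Sparse ERGM Reference Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
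In the contact formation process, $N$ individuals migrate among $M$ settings and form ties only while they share one. For fixed $N$, its equilibrium graph is known to approach the sparse ERGM reference model as migration becomes infinitely fast. We determine the total variation error of this approximation, up to constant factors, at every migration rate. We assume a fixed ratio of formation rate to dissolution rate, and $2\le M=O(N)$. Let $P=N/M$, and let $r$ be the ratio of migration rate to dissolution rate. The distance to the limiting reference model has order $\min\{1,\sqrt{NP}/(1+r)\}$. The distance to the closest member of the reference family has order $\min\{1,N\sqrt P/(1+r)^2\}$, and an explicit correction to the edge parameter attains this order. When $P$ and $r/\sqrt N$ have positive finite limits, the equilibrium is asymptotically an edge--triangle ERGM with explicit parameters and a slowly growing cap on the triangle count.
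\end{abstract}

\section{Introduction}

A dynamic account of a cross-sectional network model is most useful when we know the conditions under which it applies. For the sparse reference model of \citet{krivitsky}, such an account was given by \citet{butts19}: individuals move among social settings, ties form only within settings, and infinitely fast movement makes the edges independent. Movement in any real system has a finite rate, however, and a large graph can reveal very weak dependence. In this paper we find how fast migration must be, as a function of population size and the number of settings, for the entire graph distribution to be close to the reference model. The conditions are necessary and sufficient, and the error bounds have the optimal order. With the ratio of formation to dissolution rates held fixed, they cover all densities from constant mean degree to dense graphs.

This section reviews the process and earlier work. Section~\ref{sec_results} states the results, and section~\ref{sec_dev} proves them, treating in turn the density, the independence of edges, the failure of the approximation at slower rates, and the ERGM that appears at the threshold. Section~\ref{sec_disc} discusses time scales and limitations, and section~\ref{sec_conc} concludes.

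\subsection{Background on the Reference Model and the Process}

Write $t_e(g)$ and $t_\Delta(g)$ for the numbers of edges and triangles in a simple graph $g$ on $N$ vertices. The \emph{Krivitsky reference family} is the exponential family random graph model (ERGM)
\[
\Pr(G=g)\propto \exp(\theta\, t_e(g))\,N^{-t_e(g)}.
\]
Its members are the homogeneous Bernoulli graphs $Q_q$, with edge probability $q$ given by $\logit q=\theta-\log N$.

In the \emph{contact formation process}, each vertex occupies one of $M$ settings, or foci \citep{feld}. At rate $r_m$ it moves to a uniformly chosen focus, possibly its current one. (Forbidding such returns only rescales $r_m$.) Each non-adjacent pair in a common focus forms a tie at rate $r_f$, and each tie dissolves at rate $r_\ell$. We measure time in units of $1/r_\ell$, and put
\[
a=r_f/r_\ell,\qquad r=r_m/r_\ell,\qquad P=N/M.
\]
The equilibrium law of the graph is denoted by $\mu$.

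\subsection{Earlier Work on Fast Migration and Latent Structure}

\citet{butts19} showed that the edges become independent as $r\to\infty$ with $N$ fixed, and identified the resulting model as the Krivitsky reference with parameter $\theta_\infty=\log(aP)$. \citet{butts20} extended the argument to reciprocity and to power law mean degree scaling; see \citet{butts23} for a review. These papers assess the graph distribution at finite migration rates by simulation. To our knowledge, no total variation rate or threshold in $N$ has been established for the process.

A related literature asks when a graph with latent vertex positions can be distinguished from a Bernoulli graph, and we use several of its ideas. The signed triangle statistic is due to \citet{bder}. \citet{bbn} compare random intersection graphs with Bernoulli graphs by replacing latent components one at a time. \citet{mwx} and \citet{du} obtain sharp thresholds for points on a sphere by bounding posterior moments; our Fourier expansion in the edges at a vertex, with separate control of the denominator, follows their approach. \citet{maowee} study the critical window for random geometric graphs. Our threshold for independence agrees with a spectral criterion conjectured by \citet{mwx}, but that criterion is false in general \citep{luo}. The spherical theorems do not apply here, since our latent positions are migration histories and conditional edge probabilities can exceed the density by a factor of order $M$.

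\section{Reference Models at Finite Migration Rates}\label{sec_results}

Fix $a,b>0$, and assume throughout that $N\ge4$, $2\le M\le bN$, and $r>0$. The restriction on $M$ keeps the mean degree away from zero. The symbols $\lesssim$, $\asymp$ and $C$ involve constants that depend only on $a$ and $b$. We write $\TV$ for total variation distance and $\KL$ for relative entropy.

The parameter $\theta_\infty$ corresponds to edge probability $p_\infty=a/(a+M)$. Define also
\begin{equation}\label{e_theta}
\theta_r=\log(aP)-\log\Bigl(1+\frac{a(1-1/M)}{1+2r}\Bigr),\qquad \logit p=\theta_r-\log N,
\end{equation}
and the two scales
\[
\eta=\frac{\sqrt{NP}}{1+r},\qquad \delta=\frac{N\sqrt P}{(1+r)^2}.
\]

\begin{theorem}\label{t_main}
Under the above assumptions:
\begin{enumerate}
\item[(i)] $\TV(\mu,Q_{p_\infty})\asymp\min\{1,\eta\}$, and this distance tends to $1$ if $\eta\to\infty$.
\item[(ii)] $\inf_q\TV(\mu,Q_q)\asymp\TV(\mu,Q_p)\asymp\min\{1,\delta\}$, and the infimum tends to $1$ if $\delta\to\infty$.
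\item[(iii)] There is $\delta_0=\delta_0(a,b)>0$ such that $\KL(\mu\|Q_p)\lesssim\delta^2$ whenever $\delta\le\delta_0$.
\end{enumerate}
\end{theorem}

Thus the limiting model is accurate if and only if $r\gg\sqrt{NP}$, while the reference family is accurate if and only if $r\gg N^{1/2}P^{1/4}$. At constant mean degree both thresholds have order $\sqrt N$. In that case we can also identify the graph distribution at the threshold.

\begin{theorem}\label{t_crit}
Let $N\to\infty$ with $P\to P_0\in(0,\infty)$ and $M/(2r^2)\to\gamma\in(0,\infty)$, and put $\lambda=(aP_0)^3/6$. For a fixed integer $t_{\max}\ge0$, let $\nu$ be the ERGM
\[
\nu(g)\propto\exp\bigl(\theta_r\,t_e(g)+\log(1+\gamma)\,t_\Delta(g)\bigr)\,N^{-t_e(g)}\,\one\{t_\Delta(g)\le t_{\max}\}.
\]
Then $\TV(\mu,\nu)\to\Pr\bigl(\Pois(\lambda(1+\gamma))>t_{\max}\bigr)$. In particular, $\TV(\mu,\nu)\to0$ if $t_{\max}\to\infty$ sufficiently slowly. Moreover,
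\[
\TV(\mu,Q_p)\to\TV\bigl(\Pois(\lambda(1+\gamma)),\Pois(\lambda)\bigr).
\]
\end{theorem}

\section{Asymptotic Development}\label{sec_dev}

Most of the work lies in Theorem~\ref{t_main}(iii). We replace all encounters older than a given age by independent coin flips, and follow the relative entropy as that age increases. Its derivative is controlled by what the graph reveals about the co-location of two vertices. Lower bounds then come from edge and triangle statistics. Throughout, $\|\cdot\|$ denotes the $L^2$ norm, and $\kl(x,y)$ is the relative entropy between Bernoulli laws with means $x$ and $y$.

\subsection{Exact Density and Event Representation}

For one dyad in equilibrium, let $p'$ be the probability of a tie, and $p''$ the probability of a tie together with co-location. The balance equations are
\begin{equation}\label{e_balance}
p'=a(1/M-p''),\qquad (1+2r)p''=(1+2r/M)p'.
\end{equation}
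Solving gives $p'=p$ as in Equation~\ref{e_theta}. In particular, $p\asymp1/M$ and $p_\infty-p\asymp1/(M(1+r))$.

Following \citet{butts19}, we construct the equilibrium graph by looking backward from the moment of observation. Let $t\ge0$ denote \emph{age}; the words ``first,'' ``before'' and ``start'' refer to increasing age. The migration times $\cJ_i$ of vertex $i$ form a Poisson process of rate $r$. They cut $[0,\infty)$ into \emph{sojourns}, which carry independent uniform focus labels. The times and labels make up the \emph{path} $X_i$. We write $\cJ=(\cJ_i)_i$, and for a dyad $e=ij$ we put
\[
S_e(t)=\one\{X_i(t)=X_j(t)\},\qquad C_e(u,t)=\int_u^tS_e(x)\,dx.
\]
Each dyad has independent Poisson processes of \emph{opportunities}, of rate $a$, and \emph{dissolutions}, of rate $1$. Let $\tau_e$ be its first dissolution. Its edge indicator $Y_e$ equals $1$ exactly when some opportunity $t<\tau_e$ has $S_e(t)=1$.

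The migration times of $i$ and $j$ together cut $[0,\infty)$ into the \emph{spells} of $e$. Let $\rho_e(t)$ be the distance from $t$ to the start of its spell. Only the first opportunity in each spell matters, and we call it a \emph{trial}. Given $\cJ$, the values of $S_e$ on successive spells are independent Bernoulli$(1/M)$ variables, because each new spell brings a fresh uniform label.

We will need one moment bound. Let $V$ be the time for which a random path agrees with a fixed path during a fixed interval of length at most $\ell/r$. Given the random path up to age $t$, agreement at age $t+x$ has probability at most $e^{-rx}+1/M$. Integrating over ordered ages gives
\begin{equation}\label{e_contact}
\E V^j\le j!\,\frac{\ell(1+\ell/M)^{j-1}}{Mr^j}.
\end{equation}

\subsection{Asymptotic Independence of Edges}

\subsubsection{An Interpolating Family}

For $s\ge0$, define a graph $G^s$ as follows. A trial of age $t\le s$ succeeds if $S_e(t)=1$. A trial of age $t>s$ succeeds according to an independent coin with success probability $1/M$. An edge is present if a success precedes $\tau_e$. By the independence of spells, $G^s$ has density $p$ for every $s$. Its law tends to $\mu$ as $s\to\infty$.

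We allow $G^s$ to have any number $n$ of vertices, keeping $M$ and $r$ fixed. Let $G^s_-$ be its collection of edge variables other than $Y_{12}$, and put
\[
D_n(s)=\KL(\text{law of }G^s\,\|\,Q_p),\qquad \pi=\Pr(Y_{12}=1\mid G^s_-),\qquad I_n(s)=\E\,\kl(\pi,p).
\]

Suppose that $u\le s$ is the start of a spell of $e$. Let $Y_e(u)$ indicate that, after age $u$, a success precedes the next dissolution. The \emph{record} of $e$ on $[0,u)$ lists its dissolutions, opportunities and outcomes there. Given the paths, this record is independent of $Y_e(u)$, and the two together determine $Y_e$.

Let $z$ be the probability that $Y_e(u)=1$ given the paths, and let $\bar z=\E[z\mid\cJ]$. Let $z^0$ be the value that $z$ would take if all trials in $[u,s]$ failed; it depends only on $\cJ$. Then
\begin{equation}\label{e_z}
\frac{a\,e^{-(1+a)(s-u)}}{(1+a)M}\le z^0\le z\le z^0+aC_e(u,s),\qquad z\le\frac a{1+a},\qquad \bar z\le\frac aM.
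\end{equation}
The lower bound is the probability that the dyad's first event after $u$ occurs after $s$, is an opportunity, and has a successful coin. The bound $a/(1+a)$ is the probability that this first event is an opportunity. The other two upper bounds are union bounds.

Our first lemma is a weighted form of a familiar relation between $\chi^2$ contraction and Hellinger distance \citep[cf.][Theorem 21]{pw}. Recall that $\Hel^2(k,k')=\int(\sqrt k-\sqrt{k'})^2$ is subadditive over products, and is bounded by each of $2\TV$, $\KL$ and $\chi^2$.

\begin{lemma}\label{l_hel}
Let an observation $O$ have conditional density $k_h$ given a random element $h$. Put $\Gamma(h)=\E_{h'}\Hel^2(k_h,k_{h'})$, where $h'$ is an independent copy of $h$. If $f$ is bounded and $\E f(h)=0$, then $\|\E[f(h)\mid O]\|^2\le4\E[f(h)^2\Gamma(h)]$.
\end{lemma}

\begin{proof}
Put $\bar k=\E k_h$. Since $\E[f(h)k_h]=\E[f(h)(k_h-k_{h'})]$, the Cauchy--Schwarz inequality gives
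\[
\bigl(\E[f(h)k_h]\bigr)^2\le4\bar k\;\E\bigl[f(h)^2(\sqrt{k_h}-\sqrt{k_{h'}})^2\bigr].
\]
Divide by $\bar k$ and integrate.
\end{proof}

The edges of $G^0$ still depend on one another through the migration times, but only weakly.

\begin{lemma}\label{l_coin}
For all $n\ge2$, $D_n(0)\lesssim n^3/(M^2r^4)$.
\end{lemma}

\begin{proof}
Given $\cJ$, the edges of $G^0$ are independent, with probabilities $p_e$ satisfying $1/M\lesssim p_e\le a/(1+a)$. If every opportunity had its own coin, the edge probability would be $p_\infty$. Counting the opportunities that are not trials gives
\begin{equation}\label{e_pe}
0\le p_\infty-p_e\le\frac{a^2}M\int_0^\infty e^{-t}\rho_e(t)\,dt.
\end{equation}
Since $\rho_e(t)$ is dominated by an exponential variable of rate $2r$, we obtain $\E(p_e-p)^4\lesssim(Mr)^{-4}$.

Subadditivity of entropy for product measures \citep[ch.~4]{blm} gives $D_n(0)\le\binom n2I_n(0)$. Also $I_n(0)\lesssim M\|\E[p_{12}-p\mid G^0_-]\|^2$. Condition further on $\cJ_3,\dots,\cJ_n$, and apply Lemma~\ref{l_hel} with $h=(\cJ_1,\cJ_2)$. Each of the $2(n-2)$ relevant dyads contributes at most $CM(p_e(h)-p_e(h'))^2$ to the squared Hellinger distance. By Cauchy--Schwarz, $I_n(0)\lesssim nM^2(Mr)^{-4}$.
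\end{proof}

\subsubsection{What the Graph Reveals about Co-location}

\begin{lemma}\label{l_post}
Let $\delta\le\delta_0$ with $\delta_0$ sufficiently small, let $N\le n\le2N$, and let $s>0$. Let $u$ be the start of the spell of dyad $12$ that contains $s$, and put $F=(MS_{12}(s)-1)e^{-aC_{12}(0,u)}$. Then
\[
\|\E[F\mid\cJ,G^s_-]\|^2\lesssim N/r^4.
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=N/r^2$. The hypothesis makes $r$ large and gives
\begin{equation}\label{e_small}
\varepsilon\lesssim\delta_0,\qquad \varepsilon^2\lesssim1/P,\qquad M\lesssim r^2,\qquad \varepsilon/M=P/r^2\lesssim r^{-2/3},
\end{equation}
the last because $P^3\le N^2P\lesssim r^4$.

For $i=1,2$, let $s_i$ be the start of the sojourn of $i$ that contains $s$, and let $\sigma_i$ be its label. We condition on $\cJ_1$ and $\cJ_2$ throughout, and assume by symmetry that $s_2\le s_1=u$. Put $\ell=1+r(s-s_2)$. Unconditionally, $\Pr(\ell>1+x)\le2e^{-x}$. Since $|F|\le M$, the event $\ell>10\log r$ contributes $O(r^{-6})$. For $\ell\le10\log r$ we will prove a bound of order
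\begin{equation}\label{e_target}
\ell^8e^{C\varepsilon\ell}N/r^4.
\end{equation}
Averaging over $\ell$ then proves the lemma, once $\delta_0$ is small enough that $C\varepsilon\le1/2$.

\medskip\noindent\emph{Step 1: a Fourier expansion.}
Let $\cD$ be generated by $\cJ$, the paths of $i=1,2$ on $[0,s_i)$, the records of the dyads $ik$ on $[0,s_i)$ for $k\ge3$, and the graph induced on $\{3,\dots,n\}$. Put $Z_{ik}=Y_{ik}(s_i)$. Then $(\cD,Z)$ determines $G^s_-$, and $(\sigma_1,\sigma_2)$ is uniform and independent of $(\cD,X_3,\dots,X_n)$.

Write $\av{\cdot}$ for the average over labels $c\in\{1,\dots,M\}$. Up to a $\cD$-measurable factor in $[0,1]$, $F$ equals
\[
F'=(M\one\{\sigma_1=\sigma_2\}-1)\,\zeta(\sigma_2),\qquad \zeta(c)=\exp\bigl(-a\,|\{t\in[s_2,s_1):X_1(t)=c\}|\bigr).
\]
It therefore suffices to bound the norm of $\phi=\E[F'\mid\cD,Z]$.

Let $z_{ik}(c)$, $z^0_{ik}$ and $\bar z_{ik}$ be the quantities in Equation~\ref{e_z} for $Z_{ik}$ when $\sigma_i=c$. The last two do not depend on $c$, and both have order $1/M$. The first depends on $c$ only through the set of ages in $[s_i,s]$ at which $X_k=c$. If $V_{ik}(c)$ is the measure of that set, then
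\begin{equation}\label{e_dev}
0\le z_{ik}(c)-z^0_{ik}\le aV_{ik}(c),\qquad 0\le\bar z_{ik}-z^0_{ik}\le\frac{a\ell}{Mr},\qquad \sum_cV_{ik}(c)\le\frac\ell r.
\end{equation}
Define
\[
\xi_{ik}=\frac{Z_{ik}-\bar z_{ik}}{\sqrt{\bar z_{ik}(1-\bar z_{ik})}},\qquad
\kappa_{ik}(c)=\frac{z_{ik}(c)-\bar z_{ik}}{\sqrt{\bar z_{ik}(1-\bar z_{ik})}},\qquad
m_j=\max_{i}\E\kappa_{ik}(c)^j.
\]
The pairs $(\kappa_{1k},\kappa_{2k})$ are independent and identically distributed over $k$. By Equations~\ref{e_contact} and \ref{e_dev}, $m_2\lesssim\ell(1+\ell/M)/r^2$ and $m_4\lesssim M\ell(1+\ell/M)^3/r^4$. Using also Equation~\ref{e_small} and $\ell\le10\log r$, we have
\begin{equation}\label{e_m}
nm_2\lesssim\varepsilon\ell^2,\qquad n(m_2+m_4)\lesssim1+\varepsilon\ell,\qquad \av{\kappa_{ik}^2}\lesssim\ell^2/r^2,
\end{equation}
where the last bound holds for every realization.

Let $\E_0$ refer to the law under which, given the paths and $\cD$, the $Z_{ik}$ are independent with means $\bar z_{ik}$. The true law has density $\Lambda_1(\sigma_1)\Lambda_2(\sigma_2)$ with respect to it, where $\Lambda_i(c)=\prod_k(1+\xi_{ik}\kappa_{ik}(c))$. For $A,B\subseteq\{3,\dots,n\}$, write $\kappa_{iA}=\prod_{k\in A}\kappa_{ik}$, define $\xi_{iA}$ likewise, and put
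\[
F_{AB}=\av{\kappa_{1A}\,\zeta\,\kappa_{2B}}-\av{\kappa_{1A}}\av{\zeta\,\kappa_{2B}},\qquad
\Sigma=\sum_{A,B}\|\E[F_{AB}\mid\cD]\|^2.
\]
The products $\xi_{1A}\xi_{2B}$ are orthonormal under $\E_0$ given $\cD$. Expanding the density and averaging over $\sigma_1,\sigma_2$ gives
\begin{equation}\label{e_fourier}
\|\phi\|^2=\E[F'\phi]=\E_0\Bigl[\phi\sum_{A,B}\xi_{1A}\xi_{2B}\,\E[F_{AB}\mid\cD]\Bigr]\le(\E_0\phi^2)^{1/2}\,\Sigma^{1/2}.
\end{equation}

\medskip\noindent\emph{Step 2: returning to the true law.}
By Jensen's inequality, $-\log\av{\Lambda_i}\le\sum_kW_k$, where $W_k=-\av{\log(1+\xi_{ik}\kappa_{ik})}$. These variables are independent under $\E_0$. Equation~\ref{e_dev} shows that $|W_k|\lesssim\ell/r$ if $Z_{ik}=1$, and that $|W_k|\lesssim\ell/(Mr)$ otherwise. Hence
\[
\sum_k\E_0W_k^2\lesssim P\ell^2/r^2\lesssim\ell^2r^{-2/3}.
\]
Also $\E_0W_k=\E\av{\kl(\bar z_{ik},z_{ik})}$. Since $z\gtrsim\bar z\asymp1/M$, we have $\kl(\bar z,z)\lesssim\min\{M(z-\bar z)^2,|z-\bar z|\}$. Therefore
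\[
\sum_k\E_0W_k\lesssim\ell^2\min\{\varepsilon,P/r\}\le\ell^2(\varepsilon^2P/r)^{1/3}\lesssim\ell^2r^{-1/3}.
\]
By Bernstein's inequality, the event $\av{\Lambda_i}<1/2$ has probability at most $\exp(-r^{2/3}/(C\log^2r))$ under $\E_0$. Now $\|\phi\|^2=\E_0[\phi^2\av{\Lambda_1}\av{\Lambda_2}]$ and $|\phi|\le M\lesssim r^2$, so $\E_0\phi^2\le4\|\phi\|^2+r^{-4}$. With Equation~\ref{e_fourier}, this gives
\[
\|\phi\|^2\le\max\{r^{-4},5\Sigma\}.
\]

\medskip\noindent\emph{Step 3: empty and overlapping sets.}
Terms with $A=\emptyset$ vanish. If $B=\emptyset$, then
\[
F_{AB}^2\le\av{\kappa_{1A}^2}\av{(1-\zeta)^2}\lesssim\av{\kappa_{1A}^2}\,\ell^2/r^2,
\]
so these terms total at most $C(\ell^2/r^2)\,nm_2\,e^{nm_2}$. If $A\cap B\ne\emptyset$, we use $F_{AB}^2\le\av{\kappa_{1A}^2}\av{\kappa_{2B}^2}$. Summing first over a common element $k$, these terms total at most
\[
n\,\E\bigl[\av{\kappa_{1k}^2}\av{\kappa_{2k}^2}\bigr]\,(1+2m_2+m_4)^n.
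\]
By Equation~\ref{e_m}, both totals are within a constant multiple of Equation~\ref{e_target}.

\medskip\noindent\emph{Step 4: disjoint nonempty sets.}
Put $j=|A|+|B|$. The vector $\kappa_{1A}$ is exchangeable in $c$ and independent of $\zeta\kappa_{2B}$. After its average is subtracted, its distinct coordinates have correlation $-1/(M-1)$. It follows that
\begin{equation}\label{e_norm}
\|F_{AB}\|^2\le m_2^{\,j}/(M-1).
\end{equation}
We claim that conditional expectation gains a further factor of $P$:
\begin{equation}\label{e_gain}
\|\E[F_{AB}\mid\cD]\|^2\lesssim j^2\ell^4P^{-1}\|F_{AB}\|^2.
\end{equation}
Granting this, the remaining terms of $\Sigma$ total at most
\[
\frac{C\ell^4}{PM}\sum_{\alpha,\beta\ge1}(\alpha+\beta)^2\frac{(nm_2)^{\alpha+\beta}}{\alpha!\,\beta!}
\lesssim\frac{\ell^4}N(nm_2)^2e^{Cnm_2},
\]
which is again within a constant multiple of Equation~\ref{e_target}.

To prove the claim, choose $k\in A$ and $k'\in B$. For $v\in\{k,k'\}$, let $u_v$ be the start of the sojourn of $v$ that contains $s_2$, and let $h_v$ be the labels of $v$ on $[u_v,s]$. Put $u'=\min\{u_k,u_{k'}\}$ and $L=1+r(s-u')$. The variable $L-\ell$ has an exponential tail. It depends only on migration times of $k$ and $k'$ before $s_2$, and so is independent of $F_{AB}$. It thus suffices to bound the left side of Equation~\ref{e_gain} by $Cj^2P^{-1}\E[L^4F_{AB}^2]$. On the $\cD$-measurable event $L>r$ this is immediate, since $P\lesssim r^4$. We work below on the event $L\le r$.

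Let $\cE$ consist of $\cJ$ and all labels except $h_k$ and $h_{k'}$. Given $\cE$, these two label vectors are independent, and $F_{AB}$ has mean zero in each separately. Let $O_v$ consist of the variables $Y_{vm}(u_v)$ for $m\notin\{1,2,k,k'\}$, together with the records of $iv$ on $[0,s_i)$ for $i=1,2$. Put $\cO=(\cE,O_k,O_{k'})$ and $Y'=Y_{kk'}(u')$. We can recover $\cD$ from $(\cO,Y')$ and additional randomness that is independent of $(h_k,h_{k'},O_k,O_{k'},Y')$ given $\cE$. We may therefore replace $\cD$ by $(\cO,Y')$.

Given $\cE$, the pairs $(h_k,O_k)$ and $(h_{k'},O_{k'})$ are independent. In particular, the posterior mean of $F_{AB}$ over $h_k$ still has mean zero in $h_{k'}$. Two applications of Lemma~\ref{l_hel} give
\[
\|\E[F_{AB}\mid\cO]\|^2\le16\,\E[F_{AB}^2\,\Gamma_k\Gamma_{k'}],
\]
where $\Gamma_v$ is the Hellinger quantity for $O_v$. We bound $\Gamma_v$ by a sum over dyads. Every dyad contributes $O(L/r)$, since changing $h_v$ has no effect on it unless it has an opportunity in $[u_v,s]$.

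Next condition on the paths of $A\cup B\cup\{1,2\}$, which determine $F_{AB}$ and $L$. For $m$ outside this set, the contributions of the dyads $vm$ are independent. By Equation~\ref{e_z}, each is at most $CM\,\E_{h'_v}(V^2+V'^2)$, where $V$ and $V'$ are the times for which $X_m$ agrees with $h_v$ and $h'_v$ on $[u_v,s]$. By Equation~\ref{e_contact}, each has mean $O(L^2/r^2)$. The conditional second moment of $\Gamma_v$ is consequently at most
\[
C\bigl[(jL/r)^2+(\varepsilon L^2)^2+\varepsilon L^3/r\bigr]\lesssim j^2L^4/P.
\]
This proves the required bound for conditioning on $\cO$.

It remains to include $Y'$. Let $z,z^0$ be its probabilities in Equation~\ref{e_z}, so that $z^0\asymp1/M$ and $0\le z-z^0\le aL/r$. For $\psi=(1-Y')\psi_0+Y'\psi_1$, with $\psi_0$ and $\psi_1$ functions of $\cO$, we have
\[
\E[F_{AB}\psi]=\E\bigl[F_{AB}\bigl((1-z^0)\psi_0+z^0\psi_1\bigr)\bigr]+\E\bigl[F_{AB}(z-z^0)(\psi_1-\psi_0)\bigr].
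\]
Since $\E[\psi_0^2+z^0\psi_1^2]\lesssim\|\psi\|^2$, taking the supremum over $\|\psi\|\le1$ gives
\[
\|\E[F_{AB}\mid\cO,Y']\|^2\lesssim\|\E[F_{AB}\mid\cO]\|^2+(M/r^2)\,\E[L^2F_{AB}^2].
\]
Finally, $M/r^2=\varepsilon/P\lesssim1/P$. This proves Equation~\ref{e_gain}, and with it the lemma.
\end{proof}

\subsubsection{Bounding the Relative Entropy}

\begin{proof}[Proof of Theorem~\ref{t_main}(iii)]
Given the paths, the edges of $G^s$ are independent, with probabilities $w^s_e$ that are $a$-Lipschitz in $s$. Increasing $s$ changes the rule for a trial at age $s$ from a coin to $S_e(s)$. If $s$ lies in the interior of the spell $[u,u^+)$, then
\[
\partial_sw^s_e=ae^{-s}\,e^{-aC_e(0,u)}\,e^{-a(s-u)}\,\bigl(1-e^{-(u^+-s)}y\bigr)\,\bigl(S_e(s)-1/M\bigr),
\]
where $y$ is the $\cJ$-measurable probability that a coin success precedes the first dissolution after $u^+$. The first four factors account, in order, for an opportunity at $s<\tau_e$, no success before $u$, no earlier opportunity in the spell, and no later success that creates the edge anyway. Thus $\partial_sw^s_{12}$ equals $ae^{-s}F/M$ times a $\cJ$-measurable factor in $[0,1]$.

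Differentiating the conditional product law and using exchangeability gives, for almost every $s$,
\[
D_n'(s)=\binom n2\E\bigl[\partial_sw^s_{12}\,(\logit\pi-\logit p)\bigr].
\]
By Equation~\ref{e_z} with $u=0$, we have $e^{-(1+a)s}/M\lesssim\pi\le a/(1+a)$. For $0<x_0\le1$ and $x\ge x_0$, the elementary inequality $\log^2x\lesssim(1+\log^2x_0)(x\log x-x+1)$ holds. Applying it to $\pi/p$ and $(1-\pi)/(1-p)$ yields
\[
\|\logit\pi-\logit p\|^2\lesssim(1+s)^2M\,I_n(s).
\]
Lemma~\ref{l_post} now gives, for $N\le n\le2N$,
\begin{equation}\label{e_deriv}
|D_n'(s)|\lesssim(1+s)e^{-s}N\delta\sqrt{I_n(s)}.
\end{equation}

We bound $I_n$ using a larger graph. On $n+m$ vertices, apply the chain rule for relative entropy, listing last the dyads within a fixed set of $m+2$ vertices. When such a dyad is reached, all other dyads among its endpoints and the $n-2$ outside vertices have been revealed. By convexity, it contributes at least $I_n(s)$. Hence $\binom{m+2}2I_n(s)\le D_{n+m}(s)$ for every $m\ge0$.

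Put $D_n^*=\sup_sD_n(s)$, which is finite. Integrating Equation~\ref{e_deriv} and using Lemma~\ref{l_coin},
\[
D_n^*\le C\delta^2+C\delta\,\frac N{m+1}\sqrt{D^*_{n+m}}\qquad(N\le n\le n+m\le2N).
\]
Let $\Psi$ be the maximum of $((2N+1-n)/N)^2D_n^*$ over $N\le n\le2N$. At a maximizing $n$, put $j=2N+1-n$ and $m=\lfloor j/2\rfloor$. Then $n+m\le2N$, $m+1\ge j/2$, and $D^*_{n+m}\le(2N/j)^2\Psi$. Multiplying the display by $(j/N)^2$ gives $\Psi\lesssim\delta^2+\delta\sqrt\Psi$. Therefore $D_N^*\le\Psi\lesssim\delta^2$, and we let $s\to\infty$.
\end{proof}

Pinsker's inequality now gives the upper bound in Theorem~\ref{t_main}(ii); for $\delta>\delta_0$ that bound is trivial.

\subsection{Failure of the Approximation at Slower Rates}

Put $R=1+r$. In the original process, the edge probability given the two paths is
\[
w(X_1,X_2)=\int_0^\infty e^{-t}\bigl(1-e^{-aC_{12}(0,t)}\bigr)\,dt.
\]
We regard $K=w-p$ as an integral operator on square integrable functions of a path.

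\begin{lemma}\label{l_kernel}
We have $\|K\|_{\mathrm{op}}\lesssim1/(MR)$ and $\sup_x\E K(x,X_2)^2\lesssim1/(MR)$. If $\max\{r,M\}$ is sufficiently large, then $\tr K^3\asymp(MR)^{-2}$.
\end{lemma}

\begin{proof}
Put $U_t=C_{12}(0,t)-t/M$. Given $X_1$, this has mean zero, and the covariance of $S_{12}(t)$ and $S_{12}(t')$ is at most $e^{-r|t-t'|}/M$. Hence $\E[U_t^2\mid X_1]\lesssim(t+t^2)/(MR)$. Since $|w-p_\infty|\le a\int e^{-t}|U_t|\,dt$, the second assertion follows.

Let $\beta=1+a/M$ and $\alpha(t)=ae^{-\beta t}/\beta$. Taylor expansion about $t/M$ gives $K=K_1+K_2$, where
\[
K_1=\int_0^\infty ae^{-\beta t}U_t\,dt=\int_0^\infty\alpha(t)\bigl(S_{12}(t)-1/M\bigr)\,dt,
\]
and $K_2$ is the centered version of a remainder bounded in absolute value by $a^2\int e^{-t}U_t^2\,dt$. The Schur test gives $\|K_2\|_{\mathrm{op}}\lesssim1/(MR)$. Also $\E K_1^2\lesssim1/(MR)$.

The kernel $MS_{12}(t)-1$ is the orthogonal projection $\Pi_t$ onto mean-zero functions of $X(t)$, and $\|\Pi_t\Pi_{t'}\|_{\mathrm{op}}=e^{-r|t-t'|}$. Thus
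\[
\|MK_1f\|^2\le\iint\alpha(t)\alpha(t')e^{-r|t-t'|}\|\Pi_tf\|\|\Pi_{t'}f\|\,dt\,dt'
\lesssim\frac1R\int\alpha(t)\|\Pi_tf\|^2dt\le\frac{\|f\|\,\|MK_1f\|}R.
\]
This proves the first assertion. The first two assertions give $|\tr K^3|\lesssim(MR)^{-2}$.

For $t_1<t_2<t_3$ we have $\tr(\Pi_{t_1}\Pi_{t_2}\Pi_{t_3})=(M-1)e^{-2r(t_3-t_1)}$. Integrating shows that $\tr K_1^3\asymp(MR)^{-2}$. Next, $S_{12}$ is a stationary two-state chain with relaxation rate $2r$. Its Markov property gives, for ordered ages,
\[
0\le\E\prod_{i=1}^4\bigl(S_{12}(t_i)-1/M\bigr)\le M^{-2}e^{-2r(t_2-t_1+t_4-t_3)}+M^{-1}e^{-2r(t_4-t_1)}.
\]
For $r\ge1$ it follows that $\E U_t^4\lesssim(t+t^2)/(Mr^2)$, and hence that $\E K_2^2\lesssim1/(Mr^2)$. Bounding each trace by one operator norm and two Hilbert--Schmidt norms, we obtain
\[
|\tr K^3-\tr K_1^3|\lesssim(Mr)^{-2}r^{-1/2}.
\]
This proves the lower bound when $r$ exceeds a constant $r_0$.

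For $r\le r_0$, three vertices share a focus throughout $[0,1]$ and form a triangle with probability $\gtrsim M^{-2}$. The other terms in the expansion of $\tr K^3=\E[(Y_{12}-p)(Y_{13}-p)(Y_{23}-p)]$ are $O(M^{-3})$, because $\E Y_{12}Y_{13}=p^2+\|K1\|^2\lesssim M^{-2}$. The lower bound therefore holds for large $M$.
\end{proof}

\subsubsection{Edge and Triangle Statistics}

Write $\E_q$ for expectation under $Q_q$, and put $v=p(1-p)$. With $y=N\sqrt M\,|q-p|$, we have the usual binomial estimates
\begin{equation}\label{e_binom}
\TV(Q_p,Q_q)\asymp\min\{1,y\},\qquad \chi^2(Q_q\|Q_p)\lesssim y^2\quad\text{for }y\le1.
\end{equation}
Indeed, $1+\chi^2=(1+(q-p)^2/v)^{\binom N2}$. For the lower bound with $y\le1$, the standardized edge count has bounded fourth moment under $Q_p$, and its mean shifts by order $y$. By Cauchy--Schwarz, values beyond $\pm A$ account for only $O(y/A)$ of this shift. Monotonicity of the distance on either side of $p$ handles $y>1$.

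Under $\mu$, distinct dyads have covariance $\|K1\|^2$ if they meet, and zero otherwise. Put
\[
\omega=\frac1{N\sqrt M}+\frac1{MR\sqrt N}\lesssim\frac1{M\sqrt N},\qquad x=\frac{|q-p|}\omega.
\]
Then $\Var_\mu t_e\lesssim N^4\omega^2$ and $\Var_qt_e\lesssim N^4\omega^2(1+x)$. Chebyshev's inequality gives
\begin{equation}\label{e_edge}
1-\TV(\mu,Q_q)\lesssim1/x.
\end{equation}

The normalized signed triangle count \citep{bder} is
\[
T=\Bigl(\tbinom N3v^3\Bigr)^{-1/2}\sum_{i<j<k}(Y_{ij}-p)(Y_{ik}-p)(Y_{jk}-p).
\]
By Lemma~\ref{l_kernel}, $\E_\mu T\asymp\delta$ when $\max\{r,M\}$ is large. For its variance, we group pairs of triangles according to their overlap, as in \citet{mwx}.
\begin{itemize}
\item Identical triangles contribute at most $1+3\|K1\|^2/v^2+|\tr K^3|/v^3\le1+CM/R^2$. Here we use $(Y-p)^2=v+(1-2p)(Y-p)$.
\item Pairs sharing one edge contribute at most $CNM^3\tr K^4\lesssim N/R^3$.
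\item Pairs sharing one vertex contribute at most $CN^2M^3(MR)^{-4}=C\delta^2/N$. Here we use the bound $\|K\|_{\mathrm{op}}\sup_x\E K(x,X_2)^2$ on the diagonal of the kernel of $K^3$.
\end{itemize}
Disjoint triangles are independent. Since $N/R^2\lesssim\delta\le N^{3/2}$, it follows that
\begin{equation}\label{e_var}
\Var_\mu T\le1+C\delta+C\delta^{4/3}.
\end{equation}
Under $Q_q$, expansion in the independent variables $Y_e-q$ shows that the unnormalized sum has variance $O(N^3q^3+N^3q^2(q-p)^2+N^4q(q-p)^4)$. Hence
\begin{equation}\label{e_null}
|\E_qT|\lesssim\bigl(\sqrt{NM}\,|q-p|\bigr)^3\le x^3\bigl(N^{-1/2}+R^{-1}\bigr)^3,\qquad \E_qT^2\lesssim(1+x)^6.
\end{equation}
Finally, $\E_pT^2=1$ and $\E_pT^4\lesssim1$. For the latter, four triangles contribute only if they cover each of their edges at least twice. Their union then has $m\le6$ edges and at most $m$ vertices, so the unnormalized total is $O((Np)^6)$.

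\subsubsection{Matching Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{t_main}(ii)]
Consider any sequence of parameters and values of $q$. We show that $\TV(\mu,Q_q)/\min\{1,\delta\}$ cannot tend to zero, and that $\TV(\mu,Q_q)\to1$ if $\delta\to\infty$. This gives the uniform statements. Passing to a subsequence, assume that $N,M,r,\delta$ all converge in $[0,\infty]$.

\emph{Case 1: $M$ and $r$ are bounded.} Let $f$ be a function of the label $X(0)$ with mean zero and variance one. By symmetry and Equation~\ref{e_balance}, its quadratic form under $w-q$ is
\[
p''-\frac{p-p''}{M-1}=\frac p{1+2r}.
\]
The product of $Y_e-q$ around a four-cycle therefore has mean $\tr(w-q)^4\ge(p/(1+2r))^4$ under $\mu$. It has mean zero under $Q_q$ and is bounded by one, so the distance is bounded below. If $\delta\to\infty$, then $N\to\infty$, and averaging over $\lfloor N/4\rfloor$ vertex-disjoint cycles shows that the distance tends to one.

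In the remaining cases $\max\{r,M\}\to\infty$, so $\E_\mu T\asymp\delta$.

\emph{Case 2: $\delta\to\infty$.} If $x\ge\delta^{1/4}$, use Equation~\ref{e_edge}. Otherwise, Equations~\ref{e_var} and \ref{e_null} and Chebyshev's inequality give $1-\TV(\mu,Q_q)\lesssim\delta^{-1/2}$.

\emph{Case 3: $\delta$ has a positive finite limit.} Here $N,r\to\infty$. If $\TV(\mu,Q_q)\to0$, then $x$ is bounded by Equation~\ref{e_edge}. Thus $\E_qT\to0$, and $T$ has bounded second moments under both laws. This forces $\E_\mu T\to0$, a contradiction.

\emph{Case 4: $\delta\to0$.} Suppose that $\TV(\mu,Q_q)=o(\delta)$. The upper bound already proved gives $\TV(Q_p,Q_q)\lesssim\delta$. By Equations~\ref{e_binom} and \ref{e_null}, $\chi^2(Q_q\|Q_p)\lesssim\delta^2$ and $\E_qT=O(\delta^3)$.

Fix $A>0$ and put $T_A=T\one\{|T|>A\}$, so that $\E_pT_A^2\lesssim A^{-2}$. Since $\E_\mu T^2\le1+o(1)$ and $\TV(\mu,Q_p)\to0$, we also have $\E_\mu T_A^2\le CA^{-2}+o(1)$. Part (iii) gives $\Hel(\mu,Q_p)\lesssim\delta$. By Cauchy--Schwarz,
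\[
|\E_\mu T_A-\E_pT_A|+|\E_qT_A-\E_pT_A|\le C\delta/A+o(\delta).
\]
Consequently
\[
\delta\lesssim\E_\mu T-\E_qT\le2A\,\TV(\mu,Q_q)+C\delta/A+o(\delta),
\]
which is impossible for large $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_main}(i)]
Since $p_\infty-p\asymp1/(MR)$, Equation~\ref{e_binom} gives $\TV(Q_p,Q_{p_\infty})\asymp\min\{1,\eta\}$. Also $\TV(\mu,Q_p)\lesssim\delta=\eta^2/\sqrt P\lesssim\eta^2$. The triangle inequality therefore settles the case of small $\eta$. When $\eta$ is bounded below, the same inequality gives a constant lower bound if $\delta$ is small, and part (ii) gives one otherwise. Finally, for $q=p_\infty$ we have $1/x\lesssim1/\eta+N^{-1/2}$. As $\eta\le N$, Equation~\ref{e_edge} shows that the distance tends to one when $\eta\to\infty$.
\end{proof}

\subsection{Constructing the Reference Model at the Threshold}

\begin{proof}[Proof of Theorem~\ref{t_crit}]
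Here $M$ has order $N$ and $r$ has order $\sqrt N$. Constants may depend on $P_0$ and $\gamma$, and $\tO$ suppresses powers of $\log N$. Put $t_*=\log^2N$. Call the environment $(\cJ,(\tau_e)_e)$ \emph{regular} if every $\tau_e\le t_*$ and every sojourn starting before $t_*$ has length at most $t_*/r$. Regularity fails with probability smaller than any power of $1/N$.

\medskip\noindent\emph{Step 1: comparison with a simpler process.}
Fix a regular environment, and reveal the edges in order of age. A dyad is \emph{open} until its first success or first dissolution. A success on an open dyad links the current sojourns of its endpoints. Call the connected components of sojourns \emph{clusters}, and stop if a cluster reaches size five or more.

Given the revealed history, labels are constant on clusters. By Bayes's rule, the cluster labels have law proportional to
\[
\exp\Bigl(-\sum_{\{A,B\}}J_{AB}\one\{\sigma_A=\sigma_B\}\Bigr),
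\]
where the sum is over pairs of distinct clusters, and $J_{AB}$ is $a$ times the total time so far that open dyads have had their current sojourns in $A$ and $B$. Before stopping, $J_{AB}=\tO(1/r)$ and $\sum_BJ_{AB}=\tO(N/r)$. Given all other labels, each value of $\sigma_A$ thus has probability at most $1/(M-\sum_BJ_{AB})\le2/M$.

For $A\ne B$, put $H_A(c)=\sum_{B'\ne A,B}J_{AB'}\one\{\sigma_{B'}=c\}$, and define $H_B$ likewise. Then $\av{H_A}$ and $\av{H_B}$ are $\tO(1/r)$. The bound $2/M$ shows that, given the history,
\[
\E\av{H_AH_B}\le\frac1M\Bigl(\sum_{B'\ne A,B}J_{AB'}J_{BB'}+\frac2M\,\tO(N^2/r^2)\Bigr)=\tO(1/N).
\]
Given the other labels, $\sigma_A=\sigma_B$ has probability $e^{-J_{AB}}x/(1-x+e^{-J_{AB}}x)$, where $x\le2/M$ and
\[
Mx=\frac{\av{e^{-H_A-H_B}}}{\av{e^{-H_A}}\av{e^{-H_B}}}=1+O\bigl(\av{H_AH_B}+\av{H_A}\av{H_B}\bigr).
\]
An open dyad between $A$ and $B$ therefore has success intensity $(a/M)e^{-J_{AB}}(1+\tO(1/N))$. An open dyad within one cluster has intensity $a$.

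Now define a second process in the same environment. It uses the coin successes of $G^0$. In addition, each dyad has an independent \emph{closure clock} of rate $a$, whose ring is a success if the dyad is open and its current sojourns lie in one cluster. The coin intensity of an open dyad is
\[
\frac{(a/M)e^{-a\rho_e(t)}}{1-(1-e^{-a\rho_e(t)})/M}.
\]
Between two singleton clusters, $J_{AB}=a\rho_e(t)$. The intensities of the two processes thus have ratio $1+\tO(1/N)$ between singletons or within a cluster, and ratio $1+\tO(1/r)$ otherwise.

The likelihood formula for point processes \citep[ch.~VI]{bremaud} gives relative entropy
\[
\E'\int\sum_e\bigl(\iota'_e\log(\iota'_e/\iota_e)-\iota'_e+\iota_e\bigr)\,dt
\]
for a process with intensities $\iota'_e$ and expectation $\E'$, relative to one with intensities $\iota_e$. Apply this up to the stopping time, with primes denoting the second process. Singleton pairs contribute $\tO(N^2\cdot N^{-3})$. Every sojourn in a larger cluster is incident to a coin success, and the expected number of these successes is $\tO(N)$. The other pairs therefore account for expected total time $\tO(N^2/r)$, at cost $\tO(N^{-2})$ per unit time. The relative entropy tends to zero.

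Given the environment, first coin successes on distinct dyads are independent, with densities at most $a/M$. Stopping in the second process requires four such successes on at most five vertices, within time $O(t_*/r)$ of one another. This has probability $\tO(N^5M^{-4}r^{-3})=o(1)$. The final graphs of the two processes are thus at total variation distance $o(1)$.

\medskip\noindent\emph{Step 2: the added edges.}
A \emph{wedge} is a pair of dyads $ij,ik$ with a common vertex. Say that it \emph{fires} if:
\begin{itemize}
\item both dyads are edges of $G^0$, with first coin successes in the same sojourn of $i$; and
\item the closure clock of $jk$ rings after both successes and before $\tau_{jk}$, while $j$ and $k$ remain in the sojourns they occupied at their respective successes.
\end{itemize}
If the successes and the next ring occur at ages $t_1<t_2<t_3$, the required absence of migrations has probability $e^{-2r(t_3-t_1)}$. Given $\cJ$, a first coin success before $\tau_e$ has density $(a/M)e^{-t}(1-O(\rho_e(t)+t/M))$, and this is at most $(a/M)e^{-t}$. After rescaling the gaps by $r$, dominated convergence shows that the firing probability is asymptotic to
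\[
\frac{2a^3}{M^2}\int_{t_1<t_2<t_3}e^{-t_1-t_2-t_3-2r(t_3-t_1)}\,dt_1\,dt_2\,dt_3\sim\frac{a^3}{6M^2r^2}.
\]
There are asymptotically $N^3/2$ wedges, so the expected number that fire tends to $\lambda\gamma$.

Overlaps are negligible. Consider a fixed number, at least two, of distinct wedges with connected union. If they use $m$ dyads, they span at most $m+1$ vertices. Their firing requires $m$ coin successes and at least three constraints on ages to intervals of length $O(t_*/r)$. Two constraints come from the first wedge, and one comes from a dyad of the second wedge that is not in the first. In a regular environment, the expected number of such groups is $\tO(N^{m+1}M^{-m}r^{-3})=\tO(N^{-1/2})$. For single wedges it is $\tO(1)$, and vertex-disjoint groups are conditionally independent. Hence, for each fixed $k$, the expected number of $k$-sets of firing wedges that are not pairwise vertex-disjoint is $o(1)$.

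A closure across a path of three coin successes occurs with probability $\tO(N^4M^{-3}r^{-3})=o(1)$, and longer paths were excluded in Step 1. With probability $1-o(1)$, every closure therefore comes from a firing wedge. Conversely, a firing wedge yields a triangle unless a closure pre-empts one of its coin successes, which would require an overlap. Thus, with probability $1-o(1)$, the second process yields the graph $G'$ obtained from $G^0$ by completing each firing wedge to a triangle.

\medskip\noindent\emph{Step 3: the graph distribution.}
Condition on the firing of a fixed number of specified, vertex-disjoint wedges. This event has polynomially small probability, so regularity still holds with probability $1-o(1)$. The part of $G^0$ induced on the other vertices is independent of the event, and by Lemma~\ref{l_coin} it is within $o(1)$ of $Q_p$. Given $\cJ$, the $O(N)$ dyads joining the wedges to the other vertices are independent, with probabilities $p(1+\tO(1/r))$ by Equation~\ref{e_pe}. Replacing these probabilities by $p$ costs relative entropy $\tO(N/(Mr^2))=o(1)$. The remaining $O(1)$ unspecified dyads are absent with probability $1-o(1)$. The conditional law of $G^0$ is therefore within $o(1)$ of $Q_p$ with the specified wedges added.

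Adding a uniformly placed copy of a fixed graph $H$ to $Q_p$ gives a law whose density is the number of copies of $H$ divided by its mean. Take $H$ to be a disjoint union of $k$ triangles and $j$ wedges. We use the following standard facts about $Q_p$ when $Np\to aP_0$ \citep{jlr}. The count $t_\Delta$ converges, with all its moments, to $\Pois(\lambda)$. With probability $1-o(1)$, the triangles are disjoint, the maximum degree is at most $\log N$, and the wedge count is $1+o(1)$ times its mean.

The density consequently differs from $k!\binom{t_\Delta}k\lambda^{-k}$ by $o(1)$ in probability. The same holds in $L^1$, since both variables are nonnegative with means tending to one, and the second is uniformly integrable.

Let $W$ be the number of firing wedges, and let $0\le f\le1$ be a function of the graph. In $\E[f(G');W=k]$, sum over the set of $k$ firing wedges, and apply the Bonferroni inequalities to the event that no other wedge fires. By the above and Step 2, the term with $j$ additional wedges is, uniformly in $f$,
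\[
(-1)^j\frac{(\lambda\gamma)^{k+j}}{k!\,j!}\,\E_p\Bigl[f\,k!\tbinom{t_\Delta}k\lambda^{-k}\Bigr]+o(1).
\]
Letting $N$, and then the truncation order, tend to infinity gives
\[
\E[f(G');W=k]=e^{-\lambda\gamma}\gamma^k\,\E_p\bigl[f\tbinom{t_\Delta}k\bigr]+o(1).
\]
With probability $1-o(1)$, $W\le t_\Delta(G')$. Summing over $k\le t_{\max}$, we conclude that
\[
\sum_{g:\,t_\Delta(g)\le t_{\max}}\bigl|\mu(g)-e^{-\lambda\gamma}(1+\gamma)^{t_\Delta(g)}Q_p(g)\bigr|\to0
\]
for every fixed $t_{\max}$. In particular, $t_\Delta$ converges to $\Pois(\lambda(1+\gamma))$ under $\mu$, and $\mu$ conditioned on $t_\Delta\le t_{\max}$ is within $o(1)$ of $\nu$. This proves the first assertion. Letting $t_{\max}\to\infty$ gives the others.
\end{proof}

\section{Discussion}\label{sec_disc}

We comment on two matters: what time scale separation requires in a large population, and the scope of the results.

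\subsection{Two Time Scales}

No fixed ratio of migration rate to tie turnover makes the whole graph distribution close to the reference model for all $N$. If $M\asymp N^{1-\alpha}$ with $0\le\alpha\le1$, the mean degree has the power law scaling $N^\alpha$ considered by \citet{buttsalm}. The two thresholds are then $N^{1/2+\alpha/4}$ and $N^{1/2+\alpha/2}$. For $\alpha>0$ there is a range between them in which no test can detect dependence among edges, although the edge count rejects the parameter $\log(aP)$. Equation~\ref{e_theta} supplies the correct parameter in this range.

At constant mean degree, Theorem~\ref{t_crit} shows that the triangle count at the threshold is inflated by the factor $1+M/(2r^2)$. This agrees with the simulations of \citet{butts19}, in which systems with more foci needed faster migration to remove excess triangulation. The theorem also shows that, at this scale, a capped triangle term and the corrected edge parameter account for the entire departure from the limiting model.

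\subsection{Scope of the Results}

Our constants depend on $a$ and $b$, so we do not cover formation-to-dissolution ratios that tend to zero or infinity, or vanishing mean degree. We identify the distribution at the independence threshold only for bounded mean degree. The proofs also use the fact that every move selects a uniform focus. Local movement in space, and the reciprocation process of \citet{butts20}, would require further arguments.

\section{Conclusion}\label{sec_conc}

For a fixed ratio of formation to dissolution rates and $2\le M=O(N)$, the equilibrium of the contact formation process approaches its limiting Krivitsky model exactly when $r_m/r_\ell\gg\sqrt{NP}$. It approaches the Krivitsky family exactly when $r_m/r_\ell\gg N^{1/2}P^{1/4}$. Both errors are determined up to constant factors. At constant mean degree and critical migration rate, the same process gives a dynamic interpretation of a capped edge--triangle ERGM.

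\begin{thebibliography}{99}

\bibitem[Boucheron et al.(2013)]{blm}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Br\'emaud(1981)]{bremaud}
Br\'emaud, P. (1981). \emph{Point Processes and Queues: Martingale Dynamics}. Springer.

\bibitem[Brennan et al.(2020)]{bbn}
Brennan, M., Bresler, G., and Nagaraj, D. (2020). Phase transitions for detecting latent geometry in random graphs. \emph{Probability Theory and Related Fields}, 178:1215--1289.

\bibitem[Bubeck et al.(2016)]{bder}
Bubeck, S., Ding, J., Eldan, R., and R\'acz, M.~Z. (2016). Testing for high-dimensional geometry in random graphs. \emph{Random Structures and Algorithms}, 49:503--532.

\bibitem[Butts(2019)]{butts19}
Butts, C.~T. (2019). A dynamic process interpretation of the sparse ERGM reference model. \emph{Journal of Mathematical Sociology}, 43:40--57. arXiv:1801.09911.

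\bibitem[Butts(2020)]{butts20}
Butts, C.~T. (2020). A dynamic process reference model for sparse networks with reciprocity. arXiv:1912.13144.

\bibitem[Butts(2023)]{butts23}
Butts, C.~T. (2023). Continuous time graph processes with known ERGM equilibria: contextual review, extensions, and synthesis. \emph{Journal of Mathematical Sociology}. arXiv:2203.06948.

\bibitem[Butts and Almquist(2015)]{buttsalm}
Butts, C.~T. and Almquist, Z.~W. (2015). A flexible parameterization for baseline mean degree in multiple-network ERGMs. \emph{Journal of Mathematical Sociology}, 39:163--167.

\bibitem[Du et al.(2026)]{du}
Du, H., Mao, C., Sun, N., Wu, Y., and Xu, J. (2026). Sharp detection thresholds for random geometric graphs with polynomial average degrees. arXiv:2610.08517.

\bibitem[Feld(1981)]{feld}
Feld, S.~L. (1981). The focused organization of social ties. \emph{American Journal of Sociology}, 86:1015--1035.

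\bibitem[Janson et al.(2000)]{jlr}
Janson, S., {\L}uczak, T., and Ruci\'nski, A. (2000). \emph{Random Graphs}. Wiley.

\bibitem[Krivitsky et al.(2011)]{krivitsky}
Krivitsky, P.~N., Handcock, M.~S., and Morris, M. (2011). Adjusting for network size and composition effects in exponential-family random graph models. \emph{Statistical Methodology}, 8:319--339.

\bibitem[Luo(2026)]{luo}
Luo, C. (2026). Counterexamples to the Mao--Wu--Xu spectral conjecture and a three-scale boundary for spherical random graphs. arXiv:2609.11662.

\bibitem[Mao and Wee(2026)]{maowee}
Mao, C. and Wee, T.~L.~H. (2026). Optimal detection of geometry in random graphs and kernel matrices at critical thresholds. arXiv:2610.15272.

\bibitem[Mao et al.(2026)]{mwx}
Mao, C., Wu, Y., and Xu, J. (2026). Random geometric graphs with smooth kernels: sharp detection threshold and a spectral conjecture. arXiv:2602.14998.

\bibitem[Polyanskiy and Wu(2015)]{pw}
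Polyanskiy, Y. and Wu, Y. (2015). Strong data-processing inequalities for channels and Bayesian networks. arXiv:1508.06025.

\end{thebibliography}

\end{document}
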